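# Topological characterization of robust perfect adaptation at regular steady states for mass-action and other product kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeled buffering structures account for robust perfect adaptation (RPA) in reaction networks whose rate functions are arbitrary and unrelated. They miss adaptation that arises when reactions share a rate law, as in incoherent feedforward loops under mass action. We extend the characterization to deterministic systems whose rates are free constants times products of rational powers of shared factors, assuming that the logarithmic derivatives of the factors range over an open set. Mass action and arbitrary kinetics are both of this kind. For any perturbed parameters and any output concentrations and fluxes, we prove that the generic dimension of the response along regular positive steady states is the minimum of an integer index over subnetworks equipped with groups of reactions. RPA is the case of index zero, and positive values give the exact dimension in manifold RPA. The only nonlinear term of the index is a cohomological invariant determined by the supports of the cycles. If the factors are nested, or the stoichiometric matroid is a gammoid, disjoint groups suffice. The minimum is then computable in deterministic polynomial time, given a presentation of the gammoid in the second case. A stable bimolecular mass-action network shows that overlapping groups are needed in general.

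## I. Introduction

### A. Context and motivation

Cells hold certain concentrations and fluxes fixed while enzyme levels and total amounts change. An output shows *robust perfect adaptation* (RPA) to a parameter if its steady-state value is independent of that parameter, without tuning of the others. Since rate constants are rarely known, one would like to read such properties from the network.

This can be done when the rate functions are unrelated. Okada and Mochizuki [2] assigned to a subnetwork $\gamma=(V_\gamma,E_\gamma)$ the influence index

$$\lambda(\gamma)=-|V_\gamma|+|E_\gamma|-\dim(\ker S\cap\mathbb R^{E_\gamma})+\dim\pi_{V_\gamma}(\operatorname{coker}S),\tag{1}$$

where $S$ is the stoichiometric matrix and $\pi$ denotes coordinate projection. The subnetwork is *output-complete* if it contains every reaction with a reactant in $V_\gamma$. It is a *buffering structure* if also $\lambda(\gamma)=0$, and then it confines the effect of its own parameters.

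Hirono, Gupta and Khammash [1, Theorem 5] proved the converse, using the transitivity of influence of Brehm and Fiedler [3]. The species and reactions influenced by a parameter form a buffering structure once made output-complete; see also Yamauchi et al. [4]. Ref. [1] further relates positive values of $\lambda$ to regulation onto a manifold. Recently Kuhrs, Telek and Vassena [5] identified buffering structures with the order ideals of Murota's canonical form [6], which yields the influence relation in deterministic polynomial time.

These results treat the derivatives $\partial r_A/\partial x_i$ as independent unknowns. Under mass action they are dependent, and the converse fails. Ref. [1] itself exhibits a feedforward loop and a network with absolute concentration robustness (ACR) whose adaptation no buffering structure explains.

Other tools are available for mass action. Shinar and Feinberg [7] gave a sufficient condition for ACR, and Araujo and Liotta [8] detect RPA with Gröbner bases. Feliu, Henriksson and Pascual-Escudero [9] characterize generic local ACR by the rank of a symbolic matrix. Checa and Kaihnsa [10] study the degeneracy of such parametrized equations through chains of flats. To our knowledge, no counterpart of the theorem of Ref. [1] is known in this setting.

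### B. Main results and structure of the paper

We prove such a counterpart for all *product kinetics*, in which each rate is a free constant times a product of rational powers of shared factors. We assume that the logarithmic derivatives of the factors range over an open set, and we follow positive steady states with nonsingular Jacobian. We equip a set of species with *groups* of reactions and define an index $\Lambda$ that generalizes $\lambda$. Our main result, Theorem 2, is

$$\text{generic dimension of the output response}=\min\{\Lambda(\gamma):\gamma\text{ avoids the outputs}\}.$$

This improves Theorem 5 of Ref. [1] in two ways. It covers mass action and other shared rate laws, with unrelated kinetics as a special case. It also determines every response dimension, with RPA as the case of dimension zero.

The groups may overlap. Theorem 3 shows that disjoint groups suffice for nested factors, and for all product kinetics when the column matroid of $S$ is a gammoid. These cases have a deterministic polynomial-time algorithm, provided the gammoid comes with a presentation. Proposition 12 shows that overlaps cannot be excluded in general.

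Several ingredients are known. Lemma 4 is Lovász's theorem on Dilworth truncation [11]. Lemma 6 is a variant of the rank formula for mixed matrices [6], proved by a rank-one perturbation close to that of Ref. [3]. Proposition 3 follows from tropical geometry [12,13] and Brieskorn's theorem [14]. The main new step is Lemma 8, which shows that the degeneracies caused by rate laws are accounted for by vectors with entries $0$ and $1$. That some finite list of subspaces governs such degeneracies is known from the theory of anomalous subvarieties [15]. The case of two monomials is the subject of multinets [16], which suggested our last example.

Section II fixes the setting. Section III defines the index and proves localization, and Section IV proves the converse. Section V treats disjoint groups, and Section VI gives examples.

## II. Chemical reaction systems and robust perfect adaptation

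### A. Chemical reaction systems

A network has a set $V$ of species, a set $E$ of reactions and an integer stoichiometric matrix $S$. The concentrations obey $\dot x=Sr(x)$. We call the elements of $K=\ker S$ *cycles* and put $n=\dim K$. The conservation laws form the space $\operatorname{coker}S=\ker S^\top$. We write $1_Q$ for the indicator vector of a set $Q$ and $\mathbb R^Q$ for the vectors supported in $Q$. Products and quotients of vectors are taken entrywise.

*Product kinetics* has the form

$$r_A(x)=k_A\prod_{f\in\Phi}\psi_f(x)^{C_{Af}}.\tag{2}$$

Here $C$ is a fixed rational matrix with columns $C_f\in\mathbb R^E$, and each factor $\psi_f$ is a smooth positive function of the species in a fixed set $V_f$. A model specifies $C$, the sets $V_f$, and which tuples $\psi$ are admissible. The constants $k_A>0$ and the conserved quantities are free. Put $Z_{fi}=\partial\log\psi_f/\partial x_i$.

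**Assumption 1.** As $\psi$ ranges over admissible tuples and $x$ over the positive orthant, $Z$ ranges over an open subset $\mathcal O$ of the space of matrices with $Z_{fi}=0$ for $i\notin V_f$.

The following models, and mixtures of them, satisfy this assumption.

- *Independent kinetics*, the setting of Refs. [1–5]. Each reaction has its own arbitrary factor depending on its reactants, and $C$ is the identity.
- *Mass action*, or any fixed rational power law. Here $\psi_i=x_i$, $C$ is the matrix of kinetic orders, and $Z=\operatorname{diag}(1/x)$.
- One arbitrary factor for each reactant complex.

A positive steady state with flux vector $r$ is *regular* if the Jacobian $S\operatorname{diag}(r)CZ$ is invertible on $\operatorname{im}S$.

**Assumption 2.** The model has a regular steady state.

Both assumptions hold from now on. In particular, the cone $K_+$ of strictly positive cycles is nonempty. Every pair $(r,Z)\in K_+\times\mathcal O$ occurs at a steady state: choose $\psi$ and $x$ giving $Z$, and solve (2) for $k$. These are Clarke's convex parameters [17]. *Generic* will mean outside the zero set of a nonzero polynomial.

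### B. Robust perfect adaptation

A *perturbation* $\boldsymbol p=(P,D)$ varies the constants $k_A$ for $A\in P\subset E$. It keeps fixed the conserved quantities in a subspace $D\subset\operatorname{coker}S$ and varies the remaining $m=\dim\operatorname{coker}S-\dim D$. The *outputs* are the concentrations of a set $\mathcal V\subset V$ and the fluxes of a set $\mathcal E\subset E$. We write $U=E\setminus\mathcal E$.

By the implicit function theorem, a regular steady state continues smoothly in the $|P|+m$ perturbed parameters. The *response rank* is the rank of the derivative of the outputs with respect to these parameters. The *response dimension* $d$ is its maximum over all regular steady states of the model.

The outputs show RPA if $d=0$, that is, if they are constant along every branch of regular steady states. In general, near a steady state of rank $d$, they sweep out a $d$-dimensional manifold. For $d<|\mathcal V|+|\mathcal E|$ this is the manifold RPA of Ref. [1].

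### C. Response of steady states

For a cycle $r$ with no zero entry, put $T_r=\{u/r:u\in K\}$. Let $\xi=\delta x$, $\kappa=\delta\log k$ and $\eta=\delta\log r$. Linearizing the steady-state equations gives

$$\xi\in D^\perp,\qquad\kappa\in\mathbb R^P,\qquad\eta\in T_r,\qquad M(\xi,\kappa,\eta):=CZ\xi+\kappa-\eta=0.\tag{3}$$

We call the solutions *responses*. At a regular steady state, each choice of $\kappa$ and of $\xi$ modulo $\operatorname{im}S$ gives exactly one response. Hence

$$\text{response rank}=|P|+m-\dim\{\text{responses with }\xi|_{\mathcal V}=0,\ \eta|_{\mathcal E}=0\}.\tag{4}$$

Responses depend rationally on $(r,Z)$, so the rank $d$ is attained generically. Linear stability is an open condition on $(r,Z)$. If linearly stable steady states exist, as assumed in Ref. [1], restricting to them therefore leaves $d$ unchanged.

## III. RPA from a topological perspective

### A. Counting cycles

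For a subspace $H\subset\mathbb R^E$ define

$$c(H)=\min_r\dim(T_r\cap H),\qquad\rho(H)=\dim H-c(H),$$

where $r$ runs over the cycles with no zero entry. The minimum is attained generically, and hence on a dense subset of $K_+$. For example, $c(\mathbb R^Q)=\dim(K\cap\mathbb R^Q)$ is the cycle count in (1).

The number $\rho(H)$ is the generic value of $\dim(H+T_r)-n$. It is also the maximal rank of $S\operatorname{diag}(r)$ on $H$. Both $c$ and $\rho$ increase with $H$, so for all subspaces $L$ and $H$,

$$\dim(L+H)-c(H)\ge\rho(L+H)\ge\rho(L).\tag{5}$$

Let $z_A$ be the $A$-th coordinate function on $K$, and let $X\subset K\otimes\mathbb C$ be the complement of the hyperplanes $z_A=0$. A *maximal chain* is a sequence $U_1\subsetneq\dots\subsetneq U_n$ of nonempty supports of cycles.

**Proposition 3.** For a rational subspace $H$,

$$c(H)=\min_{\text{maximal chains}}\dim\big(H\cap\operatorname{span}\{1_{U_1},\dots,1_{U_n}\}\big).\tag{6}$$

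Moreover, $n-c(H)$ is the largest number of classes $[\sum_Aa_A\,dz_A/z_A]\in H^1(X;\mathbb C)$, with $a\in H^\perp$, whose cup product is nonzero.

The proof is in Appendix A. It applies to any real subspace $K$ containing a vector with no zero entry. By (6), $c$ depends only on which sets support cycles, that is, on the column matroid of $S$.

For a family $\mathcal Q$ of nonempty subsets of $E$, put $E_{\mathcal Q}=\bigcup_{Q\in\mathcal Q}Q$ and $H_{\mathcal Q}=\operatorname{span}\{1_Q:Q\in\mathcal Q\}$. Let $\operatorname{rk}Q=\dim\pi_QK$ be the number of independent fluxes in $Q$. If the members of $\mathcal Q$ are disjoint, define

$$c_0(\mathcal Q)=\dim(K\cap\mathbb R^{E_{\mathcal Q}})-\sum_{Q\in\mathcal Q}(\operatorname{rk}Q-1).\tag{7}$$

A cycle $u$ has $u/r\in H_{\mathcal Q}$ exactly when it is supported in $E_{\mathcal Q}$ and is proportional to $r$ on each $Q$. Proportionality on $Q$ imposes at most $\operatorname{rk}Q-1$ conditions, so $c(H_{\mathcal Q})\ge c_0(\mathcal Q)$.

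**Lemma 4** (Lovász [11]). For every disjoint family $\mathcal R$ there is a disjoint family $\mathcal Q$, whose members are unions of members of $\mathcal R$, such that $c_0(\mathcal Q)=c(H_{\mathcal R})$.

Appendix B gives a proof.

### B. Law of localization

For $W\subset V$, set

$$L_W=\mathbb R^P+\operatorname{span}\{C_f:V_f\cap W\ne\emptyset\},\qquad X_W=D^\perp\cap\mathbb R^W.$$

The space $L_W$ contains every relative change of rates that the perturbation and the species in $W$ can cause. It plays the role of output-completeness. Note that $\dim X_W=|W|-\dim\pi_WD$. For a subspace $H\subset\mathbb R^E$, put

$$\Lambda(W,H)=-|W|+\dim(L_W+H)-c(H)+\dim\pi_WD+m.\tag{8}$$

**Definition 5.** A *grouped subnetwork* is a pair $\gamma=(V_\gamma,\mathcal Q)$, where $V_\gamma\subset V$ and $\mathcal Q$ is a family of nonempty sets of reactions, called groups. Its index is $\Lambda(\gamma)=\Lambda(V_\gamma,H_{\mathcal Q})$. It *avoids the outputs* if $V_\gamma\cap\mathcal V=\emptyset$ and $E_{\mathcal Q}\subset U$. It is a *grouped buffering structure* if $\Lambda(\gamma)=0$. For disjoint groups, $\Lambda_0(\gamma)$ denotes (8) with $c_0(\mathcal Q)$ in place of $c(H_{\mathcal Q})$.

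Neither index involves a rate constant or a concentration, and $\Lambda_0\ge\Lambda$.

**Theorem 1** (Law of localization). Let $W\subset V\setminus\mathcal V$ and let $H$ be a subspace of $\mathbb R^U$. At every regular steady state, the response rank is at most $\Lambda(W,H)$. If $\Lambda(W,H)=0$, every response has $\xi\in\mathbb R^W$ and $\eta\in H$.

*Proof.* The map $M$ sends $X_W\oplus\mathbb R^P\oplus(T_r\cap H)$ into $L_W+H$. The kernel of this restriction has dimension at least

$$\dim X_W+|P|+c(H)-\dim(L_W+H)=|P|+m-\Lambda(W,H).$$

Its elements are responses with vanishing outputs, so (4) gives the bound. If $\Lambda(W,H)=0$, this kernel is the whole $(|P|+m)$-dimensional space of responses. ∎

Taking no outputs shows that $\Lambda\ge0$ always. In a grouped buffering structure with disjoint groups, all fluxes of a group respond by the same relative amount.

## IV. Characterization of all RPA properties

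We now show that the bound of Theorem 1 is attained by a grouped subnetwork. We first find its species and then its groups.

### A. Choice of species

Put $L'_W=L_W\cap\mathbb R^U$ and $g(W)=\Lambda(W,L'_W)$.

**Lemma 6.** We have $d=\min\{g(W):W\subset V\setminus\mathcal V\}$.

*Proof.* Theorem 1 gives $d\le g(W)$. For the reverse inequality, fix a generic $r\in K_+$. Then $\dim(T_r\cap L'_W)=c(L'_W)$ for every $W$, and the matrices $Z\in\mathcal O$ that make $(r,Z)$ regular form a nonempty open set. Consider $M$ on the space

$$\mathcal D=X_{V\setminus\mathcal V}\oplus\mathbb R^P\oplus(T_r\cap\mathbb R^U).$$

Let $W(Z)$ be the set of species $i$ such that $\xi_i$ is not identically zero on $\ker M$. Among regular $Z$, first minimize $\dim\ker M$ and then maximize $|W(Z)|$. Near such a $Z$ the kernel has constant dimension and varies continuously. Hence $W(Z)$ is locally constant, and we call it $W$.

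The kernel lies in $\mathcal D_W=X_W\oplus\mathbb R^P\oplus(T_r\cap L'_W)$, and $M(\mathcal D_W)\subset L_W$. We claim that $M(\mathcal D_W)=L_W$. The image contains $\mathbb R^P$, so take a factor $f$ and a species $i\in V_f\cap W$. Choose $y_0\in\ker M$ with $\xi_i(y_0)=1$. Adding a small $t\ne0$ to $Z_{fi}$ changes $M$ into

$$M_t(y)=M(y)+t\,\xi_i(y)\,C_f.$$

If $C_f\notin M(\mathcal D)$, then $\ker M_t=\ker M\cap\{\xi_i=0\}$, contrary to minimality. So $M(y)=C_f$ for some $y\in\mathcal D$. Direct substitution shows that

$$(1+t\,\xi_i(y))\,y_0-ty\in\ker M_t.$$

This vector and $y_0$ both have their $\xi$-component in $\mathbb R^W$, so the same holds for $y$. Then $\eta(y)=CZ\xi(y)+\kappa(y)-C_f\in L_W$. Thus $y\in\mathcal D_W$, which proves the claim.

It follows that $\dim\ker M=\dim\mathcal D_W-\dim L_W=|P|+m-g(W)$. By (4), the response rank at $(r,Z)$ equals $g(W)$. ∎

If $H\subset\mathbb R^U$, then $L_W\cap H=L'_W\cap H$. Therefore

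$$\Lambda(W,H)-g(W)=\dim(L'_W+H)-c(H)-\rho(L'_W).\tag{9}$$

It remains to attain equality in (5), for $L=L'_W$, with a space $H$ spanned by indicator vectors.

### B. Choice of groups

Let $\mathbb F$ be the field of real rational functions on $K$. For a rational subspace $L$, let $\mathbb F_L$ be the subfield generated over $\mathbb R$ by the monomials $z^a$ with $a\in L^\perp\cap\mathbb Z^E$. At a point $r$, the form $d\log z^a$ sends $u\in K$ to $a\cdot(u/r)$. The Jacobian criterion for algebraic independence thus gives

$$\operatorname{trdeg}_{\mathbb R}\mathbb F_L=n-c(L).\tag{10}$$

We use real-valued valuations that are trivial on $\mathbb R$, with $\nu(0)=\infty$. Any such valuation on a subfield of $\mathbb F$ containing $\mathbb R$ extends to one on $\mathbb F$ [18]. Given a valuation $\nu$ on $\mathbb F$, put $w_A=\nu(z_A)$.

Each sublevel set $\{A:w_A\le\tau\}$ is the support of a cycle. Indeed, if $w_A\le\tau$, then $z_A$ is not a real linear combination of the $z_B$ with $w_B>\tau$. A generic cycle on which those $z_B$ vanish therefore has the stated support.

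Say that $L$ *absorbs* a set $Q\subset E$ if $1_Q\in L+T_r$ for generic $r$.

**Lemma 7.** If $\nu$ is trivial on $\mathbb F_L$, then $w\in L$, and $L$ absorbs every level set of $w$.

*Proof.* For integer $a\in L^\perp$ we have $a\cdot w=\nu(z^a)=0$, so $w\in L$.

Let $Q=\{A:w_A=\tau\}$. Choose a basis $\{z_B\}_{B\in\mathcal B}$ of the linear forms on $K$ greedily, in order of decreasing $w_B$. Then $z_A=\sum_{B\in\mathcal B}\mu_{AB}z_B$ with real coefficients, and $\mu_{AB}=0$ when $w_B<w_A$. Each column of $\mu$ is a cycle, so

$$u_A=\sum_{B\in\mathcal B\cap Q}\mu_{AB}z_B$$

defines a vector field $u$ on $K$. Put $\theta=u/z\in\mathbb F^E$. There are three cases.

- If $w_A>\tau$, then $u_A=0$.
- If $w_A<\tau$, then $\nu(\theta_A)\ge\tau-w_A>0$.
- If $w_A=\tau$, then $z_A-u_A$ involves only forms $z_B$ with $w_B>\tau$.

Hence every entry of $1_Q-\theta$ has positive valuation.

Choose a basis $a_1,\dots,a_s$ of the lattice $L^\perp\cap\mathbb Z^E$, ordered so that $z^{a_1},\dots,z^{a_q}$ is a transcendence basis of $\mathbb F_L$. For $j>q$, differentiating the minimal polynomial of $z^{a_j}$ gives

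$$d\log z^{a_j}=\sum_{i\le q}h_{ji}\,d\log z^{a_i},\qquad h_{ji}\in\mathbb F_L.$$

Put $b_j=a_j-\sum_{i\le q}h_{ji}a_i$. Evaluating this relation on $u$ gives $b_j\cdot\theta=0$. The nonzero entries of $b_j$ lie in $\mathbb F_L$ and so have valuation zero. Therefore $b_j\cdot1_Q=b_j\cdot(1_Q-\theta)$ has positive valuation. It also lies in $\mathbb F_L$, so it is zero.

At a generic $r$, the $s-q$ vectors $b_j(r)$ are linearly independent and annihilate $L+T_r$. By (10), this space has codimension $s-q$. Hence it contains $1_Q$. ∎

**Lemma 8.** Let $L\subset\mathbb R^U$ be rational. Let $\mathcal Q$ consist of all nonempty subsets of $U$ that are absorbed by $L$ and are differences of two nested supports of cycles. Then

$$\dim(L+H_{\mathcal Q})-c(H_{\mathcal Q})=\rho(L).$$

*Proof.* Write $H=H_{\mathcal Q}$ and $L_1=L+H$. Generically $L_1+T_r=L+T_r$. Thus $\rho(L_1)=\rho(L)$, and $L_1$ absorbs the same sets as $L$. It suffices to prove $c(H)=c(L_1)$.

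Suppose that $c(H)<c(L_1)$. By (10), some monomial $z^b$ with $b\in H^\perp\cap\mathbb Z^E$ is transcendental over $\mathbb F_{L_1}$. On $\mathbb F_{L_1}(z^b)$ take the order of vanishing in the variable $z^b$, and extend it to a valuation $\nu$ on $\mathbb F$. Then $b\cdot w=1$.

By Lemma 7, $w\in L_1\subset\mathbb R^U$ and all level sets of $w$ are absorbed. Each level set is a difference of two sublevel sets, and those for nonzero values lie in $U$. These therefore belong to $\mathcal Q$. Hence $w\in H$ and $b\cdot w=0$, a contradiction. ∎

### C. RPA and grouped buffering structures

**Theorem 2** (Characterization of RPA and manifold RPA). Consider product kinetics satisfying Assumptions 1 and 2. For every perturbation and every choice of outputs,

$$d=\min\{\Lambda(\gamma):\gamma\text{ is a grouped subnetwork avoiding the outputs}\}.$$

In particular, the outputs show RPA if and only if some grouped buffering structure avoids them. In a minimizer, each group can be taken to be a difference of two nested supports of cycles.

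*Proof.* Theorem 1 gives $d\le\Lambda(\gamma)$. Choose $W$ with $g(W)=d$ by Lemma 6, and apply Lemma 8 to the rational space $L'_W$. The resulting $\gamma=(W,\mathcal Q)$ avoids the outputs, and (9) gives $\Lambda(\gamma)=g(W)$. ∎

Let $V_{\boldsymbol p}$ and $E_{\boldsymbol p}$ be the sets of species and reactions that do not show RPA to $\boldsymbol p$.

**Corollary 9.** Some grouped buffering structure has $V_\gamma=V_{\boldsymbol p}$ and $E_{\mathcal Q}=E_{\boldsymbol p}$. Every grouped buffering structure has $V_\gamma\supset V_{\boldsymbol p}$ and $E_{\mathcal Q}\supset E_{\boldsymbol p}$.

*Proof.* The second statement follows from Theorem 1. For the first, apply Theorem 2 with the complements of $V_{\boldsymbol p}$ and $E_{\boldsymbol p}$ as outputs. ∎

Write $N(W)$ for the set of reactions with a reactant in $W$.

**Corollary 10.** Assume independent kinetics.

(a) The subnetwork $(V_{\boldsymbol p},N(V_{\boldsymbol p})\cup P)$ is a buffering structure.

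(b) If $m=0$ and $\mathcal E=\emptyset$, then $d$ is the minimum of $\lambda(\gamma)$ over the output-complete subnetworks with $P\subset E_\gamma$ and $V_\gamma\cap\mathcal V=\emptyset$.

*Proof.* Take $\mathcal E=\emptyset$. Here $L_W=\mathbb R^{N(W)\cup P}$. For $m=0$, this gives $g(W)=\lambda(W,N(W)\cup P)$, which is therefore nonnegative. Adding reactions cannot decrease $\lambda$, so Lemma 6 gives (b).

For general $m$, we have $\dim\pi_WD+m\ge\dim\pi_W(\operatorname{coker}S)$. Hence $0\le\lambda(W,N(W)\cup P)\le g(W)$. With $\mathcal V=V\setminus V_{\boldsymbol p}$, Lemma 6 and Theorem 1 give $g(V_{\boldsymbol p})=0$, proving (a). ∎

A reaction outside $N(V_{\boldsymbol p})$ responds exactly when it belongs to $P$. Thus (a), for a single parameter, is Theorem 5 of Ref. [1]. Part (b), which could also be derived from Ref. [6], is a converse to the law of manifold localization in Ref. [1].

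## V. Disjoint groups

### A. Nested factors and gammoids

Call the factors *nested* if every $C_f$ is an indicator vector and any two of the corresponding sets are disjoint or comparable. This holds for independent kinetics, for one factor per reactant complex, and for first-order mass action.

Given subsets $(E_i)_{i\in I}$ of a finite set $\hat E$, their *transversal matroid* is the column matroid of a generic matrix whose $i$-th row is supported in $E_i$. A *gammoid* is a contraction of a transversal matroid, and we call the sets $E_i$ a *presentation* of it. Gammoids include all series–parallel matroids [19]. One example is a network whose minimal cycles are disjoint once opposite reactions are merged, as in distributive multisite phosphorylation.

**Theorem 3.** In the setting of Theorem 2, suppose that the factors are nested or that the column matroid of $S$ is a gammoid. Then $d$ is the minimum of $\Lambda_0(\gamma)$ over the grouped subnetworks with disjoint groups that avoid the outputs.

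*Proof.* We have $\Lambda_0\ge\Lambda\ge d$. Fix $W$ and put $L=L'_W$. It suffices to find $H\subset\mathbb R^U$, spanned by indicators of disjoint sets, such that

$$\dim(L+H)-c(H)\le\rho(L).\tag{11}$$

Indeed, Lemma 4 then gives a disjoint family $\mathcal Q$ with $H_{\mathcal Q}\subset H$ and $c_0(\mathcal Q)=c(H)$. By (9), $\Lambda_0(W,\mathcal Q)\le g(W)$, and Lemma 6 finishes the proof.

*Nested factors.* The space $L_W$ is spanned by indicators of a nested family, including the singletons in $P$. Removing from each member its maximal proper submembers gives disjoint sets with the same span. Those contained in $U$ span $L$. So $H=L$ satisfies (11).

*Gammoids.* Let the column matroid of $S$ be the contraction to $E$ of the transversal matroid $\hat{\mathsf M}$ of $(E_i)_{i\in I}$. No coloop of $\hat{\mathsf M}$ lies in $E$, since $K_+\ne\emptyset$. Deleting coloops outside $E$ preserves both transversality and the contraction. We may therefore assume that there are none.

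Let $G$ be a generic matrix with the given row supports, and define $\hat\rho$ using $\ker G$ in place of $K$. By (6), on rational subspaces $\hat\rho$ depends only on $\hat{\mathsf M}$. The projection of $\ker G$ to $\mathbb R^E$ has the same supports as $K$, so by (6) it defines the same function $\rho$. Put $\hat L=L\oplus\mathbb R^{\hat E\setminus E}$. Since $\rho(L)$ is the generic value of $\dim(L+T_r)-n$, the difference $\hat\rho(\hat L)-\rho(L)$ is a constant independent of $L$.

Let $\mathcal G$ be the space of matrices whose $i$-th row is supported in $E_i$ and sums to zero. We claim that $\hat\rho(\hat L)$ is the maximal rank on $\hat L$ of a matrix in $\mathcal G$. For $\hat r\in\ker G$ with no zero entry, $G\operatorname{diag}(\hat r)$ belongs to $\mathcal G$. This gives one inequality. It also shows that a generic $G'\in\mathcal G$ has column matroid $\hat{\mathsf M}$. The all-ones vector is a cycle of $G'$, so the rank of $G'$ on $\hat L$ is at most $\hat\rho(\hat L)$. The claim follows.

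We now use Rado's theorem [20]. For subspaces $N_i$ of a vector space, the largest dimension spanned by one vector from each $N_i$ is

$$\min_{J\subset I}\Big(|I\setminus J|+\dim\sum_{i\in J}N_i\Big).$$

Applied to the restrictions of the rows to $\hat L$, it gives

$$\hat\rho(\hat L)=\min_{J\subset I}\big(|I\setminus J|+\dim(\hat L+\hat H_J)-\dim\hat H_J\big),\tag{12}$$

where $\hat H_J$ consists of the vectors constant on each $E_i$ with $i\in J$. The projection $H_J$ of $\hat H_J$ to $\mathbb R^E$ is spanned by the indicators of a partition of $E$. Thus there are constants $\beta_J$ such that

$$\rho(L)=\min_J\big(\dim(L+H_J)+\beta_J\big)$$

for *every* rational $L\subset\mathbb R^E$. In particular, $\rho(H_J)\le\dim H_J+\beta_J$.

For $L=L'_W$, choose a minimizing $J$ and put $H=H_J\cap\mathbb R^U$. This space is spanned by the indicators of the blocks inside $U$. Since $L\cap H=L\cap H_J$ and $\rho(H)\le\rho(H_J)$,

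$$\dim(L+H)-c(H)=\dim L-\dim(L\cap H)+\rho(H)\le\dim(L+H_J)+\beta_J=\rho(L).$$

This is (11). ∎

### B. Algorithm

**Proposition 11.** Suppose that the factors are nested, or that a presentation of the column matroid of $S$ as a gammoid is given. For rational $D$, one can compute $d$ and a minimizer in Theorem 3 in deterministic polynomial time.

*Proof.* For generic $r$, put $T'=T_r\cap\mathbb R^U$. Then

$$g(W)=-|W|+\dim\pi_WD+\dim(L_W+T')-\dim T'+m.$$

This function is submodular, because $\dim\pi_WD$ and $\dim(L_W+T')$ are dimensions of sums of subspaces indexed by $W$. Submodular functions can be minimized in polynomial time from their values [20, Chapter 45].

To evaluate $g(W)$, follow the proof of Theorem 3. In the nested case $H$ is found directly, and in the gammoid case by the submodular minimization (12). Write $H=H_{\mathcal R}$. The family in Lemma 4 is found by minimizing $\sum(\operatorname{rk}Q-1)$ over all coarsenings of the partition formed by $\mathcal R$ and $E\setminus E_{\mathcal R}$. The block containing $E\setminus E_{\mathcal R}$, if that set is nonempty, is then discarded. This minimization is a Dilworth truncation and takes polynomial time [20, Chapter 48; 21]. By (5) and (9), the resulting index $\Lambda_0$ equals $g(W)$. ∎

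## VI. Examples

### A. Incoherent feedforward

Consider the sniffer system discussed in Ref. [1], with mass action and reactions numbered $1$ to $6$:

$$v_3\to v_1+v_3,\quad v_1+v_2\to v_2,\quad v_3\to v_2+v_3,\quad v_2\to\emptyset,\quad\emptyset\to v_3,\quad v_3\to\emptyset.$$

The factor sets $\{2\}$, $\{2,4\}$ and $\{1,3,6\}$ are nested. Take $P=\{5,6\}$, $V_\gamma=\{v_2,v_3\}$, and the groups $\{1,2,3,4\}$ and $\{5,6\}$. The space $L_{V_\gamma}$ has dimension $4$ and contains both indicators, and $c_0=3-1-0=2$. Thus $\Lambda_0=-2+4-2=0$. This explains the adaptation of $v_1$ to $k_5$ and $k_6$, which ordinary buffering structures miss.

### B. Conserved quantities

For the ACR network $v_1\to v_2$, $v_1+v_2\to2v_1$, perturb the total amount, so that $D=0$ and $m=1$. With $V_\gamma=\{v_1\}$ and the single group $E$, we get $\Lambda_0=-1+1-1+1=0$. Hence $v_2$ adapts.

Next consider distributive two-site phosphorylation under mass action. It has three substrate forms, two enzymes and four complexes. Its factors are not nested, but its matroid is a gammoid. Perturb all three totals, and let $V_\gamma$ consist of the enzymes and complexes. Their factor sets partition $E$ into six blocks, so the single group $E$ gives $\Lambda_0=-6+6-1+3=2$. The response of the three substrate concentrations therefore has dimension at most two, in agreement with Gunawardena's invariant [22].

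### C. A network that needs overlapping groups

Consider mass action for

$$\begin{aligned}
e_1&:X_2+X_3\to2X_3,&e_2&:X_3+X_1\to2X_1,&e_3&:X_1+X_2\to2X_2,&e_4&:X_1+Y\to Y,\\
e_5&:X_2\to2X_2,&e_6&:X_3\to2X_3,&e_7&:X_1\to X_1+Y,&e_8&:Y\to\emptyset.
\end{aligned}$$

There are no conservation laws. The first six columns of $S$ represent the graphic matroid of the complete graph on four vertices.

**Proposition 12.** This network has a linearly stable positive steady state, and $Y$ shows RPA to $k_7$. No grouped buffering structure with disjoint groups avoids $Y$.

*Proof.* For $k\equiv1$, the point $(x_1,x_2,x_3,y)=(2,1,3,2)$ is a steady state. Its characteristic polynomial is $s^4+s^3+13s^2+11s+6$, which satisfies the Routh–Hurwitz conditions.

Take $P=\{7\}$, $V_\gamma=\{X_1,X_2,X_3\}$, and the groups $\{2,3,4\}$, $\{1,3,5\}$, $\{1,2,6\}$. Their indicators and $1_{\{7\}}$ form a basis of $L_{V_\gamma}$. For a cycle $r$, the images of the three indicators under $S\operatorname{diag}(r)$ have zero $Y$-component, and their other components form the matrix

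$$\begin{pmatrix}0&-r_3&r_2\\r_3&0&-r_1\\-r_2&r_1&0\end{pmatrix}.$$

It has rank $2$. Hence $c(H_{\mathcal Q})=1$ and $\Lambda=-3+4-1=0$, so $Y$ adapts.

At the steady state above, the response to $k_7$ is a nonzero multiple of

$$\xi=(6,6,6,0),\qquad\eta=(8,5,9,3,6,2,0,0).$$

Suppose that a grouped buffering structure with disjoint groups avoids $Y$. By Theorem 1, $V_\gamma=\{X_1,X_2,X_3\}$ and $\eta\in H_{\mathcal Q}$. The first six entries of $\eta$ are distinct and nonzero, so each of these reactions is a group by itself. Thus $L_{V_\gamma}+H_{\mathcal Q}\supset\mathbb R^{\{1,\dots,7\}}$. The first seven columns of $S$ have rank $4$, and (5) gives $\Lambda\ge-3+4=1$, a contradiction. ∎

The adaptation is realized by an integrator whose coefficients are rate constants:

$$\frac{d}{dt}\big(k_1\log x_1+k_2\log x_2+k_3\log x_3\big)=k_2k_5+k_3k_6-k_1k_4\,y.$$

## VII. Conclusions

For product kinetics under Assumptions 1 and 2, every RPA property is represented by a grouped buffering structure, and every response dimension is the minimum of an index. The kinetic orders enter this index only through the linear space $L_W$. The nonlinear term is determined by the cohomology of the hyperplane arrangement on $\ker S$.

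The characterization concerns branches of regular positive steady states. It does not compare different branches of a multistationary system, and it does not prove stability. Outside the two classes of Theorem 3, formula (6) evaluates the index by a finite search, but we do not know a deterministic polynomial-time algorithm.

## Appendix A: Proof of Proposition 3

Supports of cycles are the complements of the flats of the rank-$n$ matroid of the forms $z_A$. Hence every chain of nonempty supports extends to a maximal chain, and every maximal chain ends at $E$.

Given a maximal chain, choose cycles $u_j$ with support $U_j$. They form a basis of $K$. For small $t>0$, the cycle $r(t)=\sum_jt^ju_j$ has no zero entry, and

$$t^ju_j/r(t)\longrightarrow1_{U_j\setminus U_{j-1}}\qquad(t\to0),$$

where $U_0=\emptyset$. So $T_{r(t)}$ converges to the span of the $1_{U_j}$. The dimension of its intersection with $H$ can only increase in the limit. This proves "$\le$" in (6).

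Conversely, put $q=n-c(H)$. By (10), there are integer vectors $a_1,\dots,a_q\in H^\perp$ whose monomials are algebraically independent. Assign these monomials values that are linearly independent over $\mathbb Q$. This defines a valuation on the field they generate, which we extend to $\mathbb F$.

The sublevel sets of $w$ are supports of cycles, so $w$ is a real combination of the $1_{U_j}$ for some maximal chain. The numbers $a_i\cdot w$ are independent over $\mathbb Q$. The integer matrix $(a_i\cdot1_{U_j})$ therefore has rank $q$, and $H$ meets the span of this chain in dimension at most $n-q$. This proves (6).

Finally, $n-c(H)$ is the largest number of forms $\sum_Aa_A\,dz_A/z_A$, with $a\in H^\perp$, whose wedge product is not identically zero. By Brieskorn's theorem [14], the algebra generated by the forms $dz_A/z_A$ maps isomorphically onto $H^*(X;\mathbb C)$. This gives the last assertion. ∎

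## Appendix B: Proof of Lemma 4

Put $H=H_{\mathcal R}$. On the open set where $\dim(T_r\cap H)=c(H)$, the space $T_r\cap H$ varies smoothly. Adjoin an index $0$ with $\eta_0=0$, and call two indices $A,B$ equivalent at $r$ if $\eta_A=\eta_B$ for all $\eta\in T_r\cap H$. Choose $r$ with as many classes as possible. The classes are then constant near $r$.

Let $\mathcal Q$ consist of the classes that do not contain $0$. Each is a union of members of $\mathcal R$, and $T_r\cap H=T_r\cap H_{\mathcal Q}$. Choose a smooth local section $\eta(r')\in T_{r'}\cap H$ whose values $\theta_Q(r')$ on the groups are distinct and nonzero at $r'=r$. The map $u(r')=\eta(r')\,r'$ takes values in $K$. Let $\Theta:K\to K$ be its derivative at $r$.

Let $N_Q$ be the space of linear combinations of the $z_A$, $A\in Q$, that vanish at $r$. Let $N_0$ be the span of the $z_A$ with $A\notin E_{\mathcal Q}$. For $\alpha\in N_Q$, differentiating $\alpha(u(r'))=\theta_Q(r')\,\alpha(r')$ gives $\alpha\circ\Theta=\theta_Q(r)\,\alpha$. For $\alpha\in N_0$, we get $\alpha\circ\Theta=0$. These spaces lie in distinct eigenspaces, so their sum is direct.

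Their dimensions are $\operatorname{rk}Q-1$ and $n-\dim(K\cap\mathbb R^{E_{\mathcal Q}})$, respectively. Their common zero set is $\{u\in K:u/r\in H_{\mathcal Q}\}$, which has dimension $c(H)$. Hence $c(H)=c_0(\mathcal Q)$. ∎
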